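\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Cs}{\mathcal{C}_{s}}
\newcommand{\Csem}{\mathcal{C}_{sem}}
\newcommand{\Chy}{\mathcal{C}^{hyb}}
\newcommand{\Cin}{\mathcal{C}^{in}}
\newcommand{\jb}{\bar{\jmath}}

\begin{document}

\title{Multiple Access Wiretap Channel with Noiseless Feedback: A Larger Inner Bound, and the Secrecy Capacity Region for a Class of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In the multiple access wiretap channel (MAC-WT) with noiseless feedback, two transmitters observe the past outputs of the legitimate receiver and must hide their messages from an eavesdropper. For finite alphabets, Dai and Ma gave a hybrid inner bound under weak secrecy by combining decode-and-forward cooperation with secret keys. We first prove an inner bound that contains theirs for every channel and holds under semantic secrecy. The transmitters cooperate on two layers. One layer is conceded to the eavesdropper and is used to tell the receiver what the eavesdropper already knows. The gain is unbounded: for each integer $k\geq2$ there is a channel on which the new bound gives sum rate $k$, within $\log(1+2^{-k})$ of the optimum, while the hybrid bound gives at most $7$ bits, even with channel prefixing and coded time sharing. We then prove a matching converse, and obtain a single-letter secrecy capacity region, for a class of channels. The class includes every main channel of Willems' class with a physically degraded eavesdropper, or with an eavesdropper who reads one input. When each transmitter can recover the other's input from its own input and the output, the eavesdropper may read an arbitrary function of each input. The binary adder channel is treated as an example.
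\end{abstract}

\begin{IEEEkeywords}
Dependence balance, multiple-access wiretap channel, noiseless feedback, secrecy capacity region, semantic secrecy.
\end{IEEEkeywords}

\section{Introduction}\label{secI}
\setcounter{equation}{0}

Wyner \cite{Wy} showed that channel noise can protect a message from an eavesdropper. If the input $X$, the legitimate output $Y$ and the eavesdropper's output $Z$ form a Markov chain $X\to Y\to Z$, the largest secure rate is
\begin{equation}
C_{s}=\max_{P_X}\,[I(X;Y)-I(X;Z)].
\end{equation}
Csisz\'ar and K\"orner \cite{CK} solved the general case by placing an artificial prefix channel in front of the input.

Noiseless feedback helps in two different ways. In a multiple access channel (MAC) it lets the transmitters cooperate, as in the scheme of Cover and Leung \cite{CL}. Willems \cite{Wi82} proved that scheme optimal when one input is a function of the output and the other input; it is not optimal in general \cite{BL,VP}. In a wiretap channel the feedback is a source of secret key. Ahlswede and Cai \cite{AC} used this to show that the degraded wiretap channel with feedback has secrecy capacity
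\begin{equation}
C_{sf}=\max_{P_X}\min\{I(X;Y),H(Y|Z)\},
\end{equation}
and they also solved the reversely degraded case. Later single-user schemes send a description of the previous block along with the message \cite{BPS,DL}.

The multiple access wiretap channel (MAC-WT) was studied without feedback by Tekin and Yener \cite{TY}, and with feedback-based cooperation by Tang et al.\ \cite{tang}. Dai and Ma \cite[Theorem 2]{DM} combined the two uses of noiseless feedback. Their hybrid inner bound $\Chy$, stated under weak secrecy, is the union over $P_UP_{X_1|U}P_{X_2|U}$ of the nonnegative pairs with
\begin{align}
R_1&\leq I(X_1;Y|X_2,U),\qquad R_2\leq I(X_2;Y|X_1,U),\nonumber\\
R_1+R_2&\leq\min\{\sigma,\ \sigma-I(X_1,X_2;Z)+H(Y|X_1,X_2,Z)\},\label{hyb}
\end{align}
where $\sigma=\min\{I(X_1,X_2;Y),\,I(X_1;Y|X_2,U)+I(X_2;Y|X_1,U)\}$. They also proved the outer bound \cite[Theorem 3]{DM}
\begin{equation}\label{sato}
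R_1+R_2\leq\max_{P_{X_1X_2}}H(Y|Z).
\end{equation}
The bound (\ref{hyb}) was carried over to finite-state channels with delayed feedback in \cite{DMX}, and rate-limited feedback to one transmitter was considered in \cite{Xu}. For the Gaussian model, Dai et al.\ \cite{DLL} showed that secrecy costs no rate. For finite alphabets, (\ref{hyb}) is the best general inner bound that we know of.

In this paper we improve (\ref{hyb}). The hybrid scheme hides all cooperative traffic in one codeword, and so it spends secrecy on information that the eavesdropper already has. We move that information to a separate layer. First, we obtain an inner bound which contains $\Chy$ and holds under semantic secrecy (Theorem \ref{T1}). Second, we prove that the new bound is the secrecy capacity region for a class of channels, defined in Section \ref{secII}, which includes non-degraded eavesdroppers (Theorem \ref{T2}). Third, we show that the ratio between the sum rates of the new bound and of $\Chy$ can be arbitrarily large, even if $\Chy$ is strengthened by prefix channels and coded time sharing (Theorem \ref{T3}). Finally, we show that $\Chy$ is already suboptimal for the binary adder channel with one exposed input (Theorem \ref{T4}).

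Several ingredients come from earlier work. The cooperation is that of \cite{CL}, and the extraction of a key from the feedback is that of \cite{AC,DM}. Descriptions of a previous block appear in \cite{SW,BPS,DL}; in \cite{BPS} part of the description is conceded to the eavesdropper. Backward decoding of an unbinned description is used in \cite{HK}. Our converse joins Willems' conditional independence argument \cite{Wi82} to a dependence balance argument in the manner of Hekstra and Willems \cite{HW}; see \cite{GK} for such arguments in secrecy problems.

Section \ref{secII} gives the model and the two main theorems, Section \ref{secIII} the examples, and Section \ref{secIV} the conclusions. The main theorems are proved in the appendices.

\section{Model description and the main results}\label{secII}
\setcounter{equation}{0}

\emph{Basic notations:} All alphabets are finite and logarithms are binary. We write $h$ for the binary entropy function, $[a]^+=\max\{a,0\}$, $X=(X_1,X_2)$, and $\jb=3-j$ for $j\in\{1,2\}$. A constant random variable is written $\emptyset$. If $V_1$ and $V_2$ are independent given $U$, the chain rule gives, for any $O$,
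\begin{equation}\label{id}
I(V_1;O|V_2,U)+I(V_2;O|V_1,U)=I(V_1,V_2;O|U)+I(V_1;V_2|O,U).
\end{equation}

\emph{Definitions of the model:} The channel $P_{YZ|X_1X_2}$ is memoryless and is used $N$ times. Transmitter $j$ has a message $W_j\in\mathcal{W}_j$ and private randomness $\Theta_j$, and at time $i$ it sends a function $X_{j,i}$ of $(W_j,\Theta_j,Y^{i-1})$. The variables $\Theta_1$, $\Theta_2$ and $(W_1,W_2)$ are independent. The receiver estimates both messages from $Y^N$. The eavesdropper knows the code and observes $Z^N$.

As in \cite{DM}, the secrecy capacity region $\Cs$ consists of the pairs $(R_1,R_2)\geq0$ such that, for every $\epsilon>0$, some code with independent uniform messages has average error probability at most $\epsilon$ and
\begin{equation}\label{weak}
\frac1N\log|\mathcal{W}_j|\geq R_j-\epsilon\quad(j=1,2),\qquad \frac1NH(W_1,W_2|Z^N)\geq R_1+R_2-\epsilon .
\end{equation}
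The semantic secrecy region $\Csem$ is defined with the same rate conditions and two stronger requirements: the error probability is at most $\epsilon$ for every message pair, and $I(W_1,W_2;Z^N)\leq\epsilon$ for every joint distribution of the messages. Both regions are closed, and $\Csem\subseteq\Cs$.

For the inner bound, put $T=(T_0,T_1,T_2)$ and $V=(T,U,V_1,V_2)$, and consider distributions
\begin{equation}\label{law}
P_{T_0}P_{U|T_0}\Big(\prod_{j=1}^2P_{T_j|T_0}P_{V_jX_j|T_0T_jU}\Big)P_{YZ|X_1X_2}P_{A|VY}.
\end{equation}
Define
\[
\phi_j=I(T_j,V_j;Y|T_0,U,X_{\jb}),\qquad \psi_j=I(V_j;Y|T_0,T_j,U,X_{\jb}),
\]
and note that $\psi_j\leq\phi_j$.

\begin{theorem}\label{T1}
Let $\Cin$ be the set of pairs $(R_1,R_2)\geq0$ for which there are a distribution (\ref{law}) and numbers $\rho_1,\rho_2\geq0$ with
\begin{align}
&R_j\leq\phi_j,\qquad\rho_j\leq\psi_j\qquad(j=1,2),\label{i1}\\
&\max\{R_1,\rho_1\}+\max\{R_2,\rho_2\}\leq I(V;Y),\label{i2}\\
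&\rho_1+\rho_2\leq I(V;Y,A|T),\label{i3}\\
&R_1+R_2\leq\rho_1+\rho_2-I(V;Z|T)-I(A;V,Y|Z,T)+H(Y|V,Z).\label{i4}
\end{align}
For every discrete memoryless MAC-WT with noiseless feedback, $\Chy\subseteq\Cin\subseteq\Csem$.
\end{theorem}

\begin{IEEEproof}
Let $(R_1,R_2)$ satisfy (\ref{hyb}). Take $T=A=\emptyset$ and $V_j=X_j$, so that $\psi_j=\phi_j$. Since $R_1+R_2\leq\sigma\leq\phi_1+\phi_2$, there are $\rho_j\in[R_j,\phi_j]$ with sum $\sigma$. They satisfy (\ref{i1})--(\ref{i4}), which proves the first inclusion.

The second inclusion is proved in Appendix \ref{appA}, in the following steps.
\begin{itemize}
\item In each block, transmitter $j$ sends a public index on $T_j$ and a private index of rate $\rho_j$ on $V_j$. The other transmitter decodes both from the feedback. The word ``public'' means only that the analysis reveals the index to the eavesdropper; there is no additional channel.
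\item Both transmitters compute the same description $A$ of the block. In the next block, $T_0$ carries the description and the public indices, while $U$ carries the private indices. The description raises the private rate that the receiver can resolve to (\ref{i3}). Its price is $I(A;V,Y|Z,T)$, which vanishes if $A$ is a function of $(Z,T)$.
\item With uniform indices, $H(Y^N|Z^N)/N$ is asymptotically at least the right side of (\ref{i4}). We hash the outputs of many runs of this code into a key, and use the key to encrypt the inputs of later runs.
\end{itemize}
\end{IEEEproof}

\begin{remark}
Some price for the description is unavoidable. For one transmitter, Theorem 2 of the arXiv version of \cite{DL} states the rate $\min\{I(V;Y),[I(V;Y,A)-I(V;Z)]^++H(Y|V,Z)\}$, in our notation, with no such term. Let $Z=Y$ be the output of a binary symmetric channel with crossover probability $p\in(0,1/2)$, and let $A=V$ be its uniform input. The expression equals $\min\{1-h(p),h(p)\}>0$, although (\ref{sato}) allows no positive rate. We therefore do not use it as a benchmark.
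\end{remark}

We next describe channels for which $\Cin$ is the capacity region. Call the main channel \emph{block rank one} if there are functions $g_1,g_2$ and nonnegative functions $f_1,f_2$ such that
\begin{equation}\label{bro}
P_{Y|X_1X_2}(y|x_1,x_2)=f_1(x_1,y)f_2(x_2,y)\,\mathbf{1}\{g_1(x_1,y)=g_2(x_2,y)\}.
\end{equation}
After each use of such a channel, both transmitters know $G=g_1(X_1,Y)=g_2(X_2,Y)$. Condition (\ref{bro}) is what the argument of \cite{Wi82} needs. Willems' class, in which $X_1$ is a function of $(X_2,Y)$, satisfies it with $G=X_1$. Parallel channels $P_{Y_1|X_1}P_{Y_2|X_2}$ satisfy it with $G=\emptyset$.

Say that the eavesdropper \emph{has taps} $S=(S_1,S_2)$ if $S_j$ is a function of $X_j$ and
\begin{equation}\label{taps}
Z=(S_1,S_2,Z'),\qquad\text{where $Z'$ is the output of a fixed channel with input $(Y,S_1,S_2)$.}
\end{equation}
Constant taps give the physically degraded MAC-WT.

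\begin{theorem}\label{T2}
Assume (\ref{bro}) and (\ref{taps}). Assume also that, on the triples $(x_1,x_2,y)$ with positive transition probability, at least one of the following holds:
\begin{enumerate}
\item[(a)] $S$ is a function of $(G,Y)$;
\item[(b)] $G$ is a function of $(S,Y)$.
\end{enumerate}
Then $\Cs=\Csem=\Cin$, and this region is the set of pairs $(R_1,R_2)\geq0$ with
\begin{align}
R_j&\leq\min\{I(X_j;Y|X_{\jb},U),\ I(X_j,U;Y)\}\qquad(j=1,2),\label{c1}\\
R_1+R_2&\leq\min\{I(X_1,X_2;Y),\ H(Y|Z,Q)\}\label{c2}
\end{align}
for some distribution $P_{QU}P_{X_1|U}P_{X_2|U}P_{YZ|X_1X_2}$ satisfying
\begin{equation}\label{bal}
I(U;Y,Z|Q)\leq I(X_1;X_2|U,Y,Z).
\end{equation}
With $d=|\mathcal{X}_1||\mathcal{X}_2|$, it suffices to take $|\mathcal{Q}|\leq d+4$ and $|\mathcal{U}|\leq(d+3)(d+4)$.
\end{theorem}

\begin{IEEEproof}
The converse follows the information that the transmitters share and that is hidden from both $Y$ and $Z$. Inequality (\ref{bal}) says that this information cannot be spent faster than it is produced. For achievability we use $A=S$ in case (a), after moving a suitable fraction of the taps into $T_0$, and $T_j=S_j$ in case (b). The full proof is in Appendix \ref{appB}.
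\end{IEEEproof}

\begin{remark}
Theorem \ref{T2} applies in each of the following situations, with any $Z'$ in (\ref{taps}).
\begin{itemize}
\item The main channel is block rank one and the eavesdropper is physically degraded (case (a)).
\item The main channel is block rank one, one input is tapped entirely, and the other tap is arbitrary (case (b)).
\item $X_1$ is a function of $(X_2,Y)$, the tap $S_1$ is arbitrary, and $S_2=\emptyset$ (case (a)).
\item Each input is a function of the output and the other input, as in integer and modular adders, and both taps are arbitrary (case (a)).
\item The main channel consists of two parallel channels, and both taps are arbitrary (case (b)).
\end{itemize}
It also settles the reversely degraded case $P_{YZ|X}=P_{Z|X}P_{Y|Z}$ under (\ref{bro}). There the converse gives (\ref{c1}) and $R_1+R_2\leq\min\{I(X;Y),H(Y|Z)\}$, and $H(Y|Z)=H(Y|X,Z)$. By case (b) with $Q=U$, these rates are achievable even against an eavesdropper who observes $(X_1,X_2,Z)$.
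\end{remark}

\section{Examples}\label{secIII}
\setcounter{equation}{0}

\subsection{An Unbounded Gain over the Hybrid Bound}

The bound (\ref{hyb}) can be enlarged by three standard devices: prefix channels, coded time sharing, and a positive part around the wiretap term as in \cite{AC}. To allow for all three, let $\mathcal{C}^{+}$ be the set of pairs $(R_1,R_2)\geq0$ with
\begin{equation}\label{plus}
R_1+R_2\leq H(Y|V,Z)+\big[\min\{I(V;Y|Q),\Phi\}-I(V;Z|Q)\big]^+
\end{equation}
for some $P_{QU}\prod_jP_{V_j|U}P_{X_j|V_j}$. In (\ref{plus}), $V=(V_1,V_2)$ and $\Phi=I(V_1;Y|V_2,U)+I(V_2;Y|V_1,U)$. Taking $Q=\emptyset$ and $V_j=X_j$ shows that $\Chy\subseteq\mathcal{C}^+$.

Fix an integer $k\geq2$. The inputs are $X_1=(K_1,L_1,F)$ and $X_2=(K_2,L_2)$, where $K_1,K_2$ are strings of $k$ bits and $L_1,L_2,F$ are strings of $k^2$ bits. The channel draws a bit $E$, independently of the inputs, with $\Pr\{E=0\}=1/k$. Let $K=K_1$ if $K_1=K_2$, and let $K$ be an erasure symbol otherwise. With $O=(F,L_1\oplus L_2,E)$, the outputs are
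\begin{equation}\label{ex}
Y=(O,K),\qquad Z=(O,E\cdot L_1).
\end{equation}

\begin{theorem}\label{T3}
For the channel (\ref{ex}), $\Cin$ contains all nonnegative pairs with $R_1+R_2\leq k$, and every pair in $\Cs$ has $R_1+R_2\leq\log(2^k+1)$. Every pair in $\mathcal{C}^+$, and hence in $\Chy$, has $R_1+R_2\leq7$.
\end{theorem}

\begin{IEEEproof}
The outer bound follows from (\ref{sato}), since $H(Y|Z)\leq H(K)$. In Theorem \ref{T1}, let $F,U,L_1,L_2$ be independent and uniform, and take $K_1=K_2=U$, $T_0=F$, $T_1=T_2=\emptyset$, $V_j=X_j$ and $A=E\cdot L_1$. Then
\[
\phi_j=\psi_j=k^2,\quad I(V;Y)=2k^2+k,\quad I(V;Y,A|T)=2k^2,\quad I(V;Z|T)=2k^2-k,
\]
and the last two terms of (\ref{i4}) vanish. The choice $\rho_1=\rho_2=k^2$ gives all pairs with $R_1+R_2\leq k$.

Now take any distribution in (\ref{plus}). Replacing $U$ by $(Q,U)$, we may assume that $Q$ is a function of $U$. If $K_1,K_2$ are independent with laws $p_1,p_2$, the inequality $-t\log t\leq(\log e)/e$ gives
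\[
H(K)\leq\frac{\log e}{e}+\sum_a\big[-p_2(a)p_1(a)\log p_1(a)-p_1(a)p_2(a)\log p_2(a)\big]\leq\frac{3\log e}{e}<2 .
\]
Hence $H(K|U)\leq2$ and $H(Y|V,Z)\leq H(K|V)\leq2$. Put $D=I(V;L_1|O,Q)$. Since $E$ is independent of the inputs and the auxiliary variables,
\begin{equation}\label{e1}
I(V;Z|Q)=I(V;O|Q)+(1-1/k)D,\qquad I(V;Y|Q)\leq I(V;O|Q)+k+1.
\end{equation}
Conditioning on $(O,L_1)$ is the same as conditioning on $(F,L_1,L_2,E)$, and this leaves $V_1,V_2$ independent given $U$. Therefore
\[
I(V_1;V_2|O,U)\leq I(V_1,L_1;V_2|O,U)=I(L_1;V_2|O,U)\leq I(L_1;V|O,U)\leq D.
\]
The last step uses the Markov chain $Q\to U\to V\to(O,L_1)$, which also gives $I(V;O|U)\leq I(V;O|Q)$. By (\ref{id}),
\begin{equation}\label{e2}
\Phi\leq I(V;O|U)+I(V_1;V_2|O,U)+2H(K|U)\leq I(V;O|Q)+D+4 .
\end{equation}
By (\ref{e1}) and (\ref{e2}), the expression in square brackets in (\ref{plus}) is at most
\[
\min\{k+1-(1-1/k)D,\ D/k+4\}.
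\]
Averaging the two entries with weights $1/k$ and $1-1/k$ cancels $D$ and gives $5-3/k$. Thus $R_1+R_2\leq2+5$.
\end{IEEEproof}

\subsection{Capacity Results for an Exposed Transmitter}

Let $\mathcal{C}_{CL}$ be the Cover--Leung region of the main channel. It consists of the nonnegative pairs with $R_j\leq I(X_j;Y|X_{\jb},U)$ and $R_1+R_2\leq I(X;Y)$ for some $P_UP_{X_1|U}P_{X_2|U}$.

\begin{theorem}\label{T4}
If the main channel is deterministic and block rank one, and $Z=X_1$, then
\begin{equation}\label{exposed}
\Cs=\Csem=\{(R_1,R_2)\geq0:\ (R_1,R_1+R_2)\in\mathcal{C}_{CL}\}.
\end{equation}
For the binary adder channel $Y=X_1+X_2\in\{0,1,2\}$ with $Z=X_1$, this region contains $(0.791,0)$, whereas every pair in $\Chy$ has $R_1\leq0.775$.
\end{theorem}

\begin{IEEEproof}
Case (b) of Theorem \ref{T2} applies. In that case (\ref{bal}) forces $H(Y|Z,Q)=H(Y|Z,U)$, as shown in Appendix \ref{appB}. Here $H(Y|Z,U)=I(X_2;Y|X_1,U)$. So every achievable pair has $R_1\leq I(X_1;Y|X_2,U)$, $R_1+R_2\leq I(X_2;Y|X_1,U)$ and
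\[
2R_1+R_2\leq I(X_1,U;Y)+I(X_2;Y|X_1,U)=I(X;Y).
\]
Conversely, let $(R_1,R_1+R_2)\in\mathcal{C}_{CL}$ with auxiliary variable $U$. In Theorem \ref{T1} choose $(T_0,T_1,T_2,U,V_1,V_2,A)$ to be $(U,X_1,\emptyset,\emptyset,X_1,X_2,\emptyset)$, with $\rho_1=0$ and $\rho_2=R_1+R_2$. Then (\ref{i1})--(\ref{i3}) follow from the Cover--Leung inequalities, and (\ref{i4}) holds with equality. This proves (\ref{exposed}).

For the adder we use the symmetric point of \cite{Wi84}. Let $U$ be a uniform bit, and let each input differ from $U$ independently with probability $0.2377$. Then $H(X_j|U)>0.791$ and $H(Y)>1.582$, so $(0.791,0.791)\in\mathcal{C}_{CL}$.

On the other hand, (\ref{hyb}) gives $R_1\leq\min\{h(q),H(Y)-h(q)\}$, where $q=\Pr\{X_1=1\}$. Complementing both inputs if necessary, assume $q\leq1/2$. If $q\geq1/3$, then $R_1\leq\log3-h(1/3)=2/3$. If $q<1/3$, then $\Pr\{Y=2\}\leq q$ implies $H(Y)\leq h(q)+1-q$. Hence $R_1\leq\min\{h(q),1-q\}\leq\max\{h(0.228),0.772\}<0.775$.
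\end{IEEEproof}

\section{Conclusions}\label{secIV}

We have given an inner bound for the discrete memoryless MAC-WT with noiseless feedback that holds under semantic secrecy, contains the hybrid bound of \cite{DM}, and can exceed it by an arbitrarily large factor. It is the secrecy capacity region when the main channel is block rank one and the eavesdropper has taps satisfying (a) or (b) of Theorem \ref{T2}. We do not determine the region for general channels. In particular, the converse does not cover general noisy observations of the inputs, or taps that satisfy neither (a) nor (b).

\renewcommand{\theequation}{A\arabic{equation}}
\appendices
\section{Proof of Theorem \ref{T1}}\label{appA}
\setcounter{equation}{0}

We first reduce semantic secrecy to two entropy estimates. The reduction applies the key generation idea of \cite{AC} to an entire code. Distances between distributions are in total variation. We use two standard facts.
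\begin{itemize}
\item \emph{Linear source coding} \cite{Cs}. Take $\nu$ independent copies of a pair $(M,Y)$, where $M$ is a bit string, and let $r>H(M|Y)$. There is a binary linear map of $M^\nu$ to $\lceil\nu r\rceil$ bits from which, together with $Y^\nu$, the string $M^\nu$ is recovered with error probability exponentially small in $\nu$.
\item \emph{Leftover hashing} \cite{BBCM,Re}. If $\Pr\{-\log P_{Y|Z}(Y|Z)<\kappa+\gamma\}\leq\theta$, there is a $\kappa$-bit function $K$ of $Y$ such that $P_{KZ}$ is within $2\theta+2^{-\gamma/2}$ of the product of the uniform law and $P_Z$.
\end{itemize}

\begin{lemma}\label{L1}
Let two stochastic feedback encoders of length $N$ be driven by independent uniform strings $M_1,M_2$ of $k_1,k_2$ bits. Put $\ell=H(M_1,M_2|Y^N)$ and $\Gamma=H(Y^N|Z^N)$. Then $\Csem$ contains every pair $(R_1,R_2)\geq0$ with
\[
NR_j\leq[k_j-\ell]^+\quad(j=1,2),\qquad N(R_1+R_2)\leq[\Gamma-2\ell]^+ .
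\]
\end{lemma}

\begin{IEEEproof}
We may assume $\Gamma>2\ell$. Fix a small $\eta>0$ and run the encoders $\nu$ times independently. Write $\bar M_j,\bar Y,\bar Z$ for the resulting sequences.

Let $s_j=\min\{\nu k_j,\lceil\nu(\ell+\eta)\rceil\}$. There is a linear function $\Sigma_j$ of $\bar M_j$, of $s_j$ bits, such that $\bar M_j$ is recovered from $(\bar Y,\Sigma_j)$ with exponentially small error probability. If $s_j=\nu k_j$ we use the identity. We may take the map to be onto, since shrinking its kernel loses no information. Put $\Sigma=(\Sigma_1,\Sigma_2)$ and $s=s_1+s_2$.

By Chernoff's bound, $-\log P(\bar Y|\bar Z)\geq\nu(\Gamma-\eta)$ except with exponentially small probability. Also $P(\Sigma|\bar Z)\geq2^{-s-\nu\eta}$ except with probability at most $2^{-\nu\eta}$, and $P(\bar Y|\bar Z,\Sigma)\leq P(\bar Y|\bar Z)/P(\Sigma|\bar Z)$. Leftover hashing therefore gives a function $K$ of $\bar Y$, of
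\[
\kappa=\lfloor\nu(\Gamma-3\eta)\rfloor-s
\]
bits, which is exponentially close to being uniform and independent of $(\bar Z,\Sigma)$.

By averaging, fix a value of $\Sigma$ for which the conditional decoding error probability and the conditional distance are both at most $\delta=2^{-c\nu}$, for some $c>0$ and all large $\nu$. Given this value, $\bar M_1$ and $\bar M_2$ are independent and uniform on cosets, which we index by strings of $\nu k_j-s_j$ bits. Call the resulting code of length $\nu N$ a \emph{round}. With uniform inputs, a round is decoded incorrectly with probability at most $\delta$, and $(\bar Z,K)$ is within $\delta$ of $\pi\times\mathrm{unif}$ for some law $\pi$.

Choose integers $0\leq\kappa_j\leq\nu k_j-s_j$ with $\kappa_1+\kappa_2\leq\kappa$, and assign disjoint substrings of $K$ of these lengths to the two transmitters. Use $L$ rounds. The inputs of the first round are uniformly random. In each later round, transmitter $j$ adds its part of the preceding key, modulo two, to $\kappa_j$ message bits, and fills the rest of its input with fresh uniform bits. All three legitimate terminals know each key exactly, because it is a function of the outputs.

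Fix all the messages. We claim that $(\bar Z_1,\ldots,\bar Z_b,K_b)$ is within $b\delta$ of $\pi^{b}\times\mathrm{unif}$, where the subscripts number the rounds. This holds for $b=1$. Round $b+1$ depends on the past only through $K_b$. If $K_b$ were uniform and independent of $\bar Z_1,\ldots,\bar Z_b$, the inputs of round $b+1$ would be so too. The triangle inequality now gives the induction step. The same comparison bounds the error probability of round $b$ by $b\delta$.

Thus for every message pair the error probability is at most $L^2\delta$, and the eavesdropper's observation is within $L\delta$ of the fixed law $\pi^L$. By continuity of entropy, the leakage under any message distribution is at most
\[
2\big[L\delta\cdot L\nu N\log|\mathcal{Z}|+h(L\delta)\big]
\]
for large $\nu$, and this tends to zero. The rates are $(L-1)\kappa_j/(L\nu N)$. Let $\nu\to\infty$, then $L\to\infty$ and $\eta\to0$.
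\end{IEEEproof}

Now fix a distribution (\ref{law}) and numbers satisfying (\ref{i1})--(\ref{i4}). If $I(V;Y)=0$, both rates are zero, so assume $I(V;Y)>0$. For small $\eta>0$ put
\[
r_j=(1-\eta)\max\{R_j,\rho_j\},\qquad \beta_j=(1-\eta)\rho_j,\qquad \hat R=I(A;V,Y|T)+\tfrac{\eta}{2}I(V;Y).
\]
We use $B$ blocks of length $n$, so $N=nB$. Index lengths are rounded down to whole bits. Typicality, and the covering, joint typicality and conditional typicality lemmas, are those of \cite[Chs.~2 and 3]{EK}. The typicality constants are small relative to $\eta$, and the constant used for covering is smaller than the one used elsewhere. Terms $o(n)$ refer to $n\to\infty$ with $B$ fixed.

\emph{Construction of the code-books:} In block $b$, transmitter $j$ has a uniform public index $c_{j,b}$ of rate $r_j-\beta_j$ and a uniform private index $d_{j,b}$ of rate $\beta_j$, all independent. Together its indices form the string $M_j$. The description index $l_b$ has rate $\hat R$. Put
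\[
\tau_{b+1}=(c_{1,b},c_{2,b},l_b),\qquad \mu_{b+1}=(d_{1,b},d_{2,b}),
\]
and fix $\tau_1,\mu_1$. Independently for each block, generate the following codewords of length $n$, symbol by symbol and conditionally independently:
\begin{itemize}
\item $\mathbf{t}_0(\tau)$ from $P_{T_0}$;
\item $\mathbf{u}(\mu|\tau)$ from $P_{U|T_0}$, and $\mathbf{t}_j(c_j|\tau)$ from $P_{T_j|T_0}$;
\item $\mathbf{v}_j(d_j|\tau,\mu,c_j)$ from $P_{V_j|T_0T_jU}$;
\item $\mathbf{a}(l|\tau,c_1,c_2)$ from $P_{A|T}$.
\end{itemize}
Let $\mathsf{C}$ denote all the code-books. Write $\mathbf{t}=(\mathbf{t}_0,\mathbf{t}_1,\mathbf{t}_2)$ and $\mathbf{v}=(\mathbf{t},\mathbf{u},\mathbf{v}_1,\mathbf{v}_2)$.

\emph{Encoding scheme:} In block $b$, transmitter $j$ selects $\mathbf{t}_0,\mathbf{u},\mathbf{t}_j,\mathbf{v}_j$ with the indices $\tau_b,\mu_b,c_{j,b},d_{j,b}$, and draws $\mathbf{x}_j$ memorylessly from $P_{X_j|T_0T_jUV_j}$. After the block, transmitter $\jb$ looks for the unique $(c_j,d_j)$ for which $(\mathbf{t}_0,\mathbf{u},\mathbf{t}_j,\mathbf{v}_j,\mathbf{x}_{\jb},\mathbf{y})$ is typical. Each transmitter then takes $l_b$ to be the least $l$ for which $(\mathbf{v},\mathbf{y},\mathbf{a}(l|\tau_b,c_{1,b},c_{2,b}))$ is typical. A search that fails returns a default index, and each transmitter continues with its own estimates.

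We analyze the \emph{ideal system}, in which the transmitters always continue with the true indices. There the indices selecting $\mathbf{v}$ in block $b$ are independent of the code-book of that block. Hence, averaged over $\mathsf{C}$, the sequences $(\mathbf{v},\mathbf{x}_1,\mathbf{x}_2,\mathbf{y},\mathbf{z})$ of each block are i.i.d.\ according to (\ref{law}).

By the joint typicality lemma and the union bound, transmitter $\jb$ rejects all candidates with a wrong $c_j$, with probability tending to one, if $r_j<\phi_j$. It rejects those with the right $c_j$ and a wrong $d_j$ if $\beta_j<\psi_j$. By (\ref{i1}), each inequality holds unless its left side is zero, and then there are no such candidates. The search for $l_b$ succeeds with probability tending to one by the covering lemma, since $\hat R>I(A;V,Y|T)$.

\emph{Decoding scheme for the receiver:} Suppose that the receiver is told $(\tau_{B+1},\mu_{B+1})$. For $b=B,\ldots,2$, it knows $(\tau_{b+1},\mu_{b+1})$, and so it knows $c_{j,b}$, $d_{j,b}$ and $l_b$. It looks for the unique $(\tau,\mu)$ whose codewords $(\mathbf{v},\mathbf{a})$, taken at these known indices, are typical with $\mathbf{y}$. The true pair passes whenever the search for $l_b$ succeeded. There are two kinds of wrong pair.

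If $\tau\neq\tau_b$, the candidate codewords are independent of $(\mathbf{y},l_b)$ and have law $\prod P_VP_{A|T}$. The probability that they pass has exponent $I(V;Y)+I(A;V,Y|T)$, up to the typicality slack. By (\ref{i2}), this exceeds $r_1+r_2+\hat R$, which is the rate of all pairs.

If $\tau=\tau_b$ and $\mu\neq\mu_b$, then given $\mathbf{t}$ the candidate $(\mathbf{u},\mathbf{v}_1,\mathbf{v}_2)$ has law $\prod P_{UV_1V_2|T}$ and is independent of $(\mathbf{y},\mathbf{a})$. Indeed, the choice of $l_b$ does not involve these codewords. The exponent is $I(V;Y,A|T)$. By (\ref{i3}), it exceeds $\beta_1+\beta_2$ whenever such pairs exist.

Backward decoding therefore recovers $M=(M_1,M_2)$ with probability tending to one. Fano's inequality, together with the length of the information given to the receiver, yields
\begin{equation}\label{a1}
H(M|Y^N,\mathsf{C})\leq n(r_1+r_2+\hat R)+o(n).
\end{equation}
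Only (\ref{a1}) is used below, so the final code needs no such side information.

\emph{Equivocation analysis:} Given $M$, $\mathsf{C}$ and the outputs of earlier blocks, the codeword $\mathbf{v}$ of block $b$ is determined, and the outputs of the block are generated memorylessly from it. Hence $H(Y^N,Z^N|M,\mathsf{C})=NH(Y,Z|V)$. With (\ref{a1}),
\begin{equation}\label{a2}
H(Y^N,Z^N|\mathsf{C})\geq N[r_1+r_2+H(Y,Z|V)]-n(r_1+r_2+\hat R)-o(n).
\end{equation}

Next we bound the cost of revealing $l_b$. Let $\mathcal{L}_b$ be the set of $l$ for which $(\mathbf{t},\mathbf{a}(l|\tau_b,c_{1,b},c_{2,b}),\mathbf{z})$ is typical in block $b$. Given $\mathbf{t}$, these description codewords are independent of $\mathbf{z}$. The joint typicality lemma gives
\[
\mathbb{E}|\mathcal{L}_b|\leq2^{n[\hat R-I(A;Z|T)+\eta]}=2^{n[I(A;V,Y|Z,T)+\eta']},\qquad \eta'=\eta+\tfrac\eta2I(V;Y),
\]
where the equality uses $A\to(V,Y)\to Z$. Given $(\mathbf{v},\mathbf{y})$ and the chosen description, $\mathbf{z}$ has law $\prod P_{Z|VY}$. By the conditional typicality lemma, $\Pr\{l_b\notin\mathcal{L}_b\}\to0$. Writing $\mathbf{z}_b$ for the eavesdropper's output in block $b$ and using Jensen's inequality, we obtain
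\begin{align}
H(l_b|\mathbf{z}_b,\tau_b,c_{1,b},c_{2,b},\mathsf{C})&\leq1+n\hat R\Pr\{l_b\notin\mathcal{L}_b\}+\log(1+\mathbb{E}|\mathcal{L}_b|)\nonumber\\
&\leq n[I(A;V,Y|Z,T)+\eta']+o(n).\label{a3}
\end{align}

Apply the chain rule first to all the public indices $c_{j,b}$, and then to $\mathbf{z}_1,l_1,\mathbf{z}_2,l_2,\ldots$ in this order. When $\mathbf{z}_b$ is reached, the conditioning determines the codeword $\mathbf{t}$ of block $b$, so its term is at most $nH(Z|T)$. With (\ref{a3}),
\begin{equation}\label{a4}
H(Z^N|\mathsf{C})\leq N[r_1+r_2-\beta_1-\beta_2+H(Z|T)+I(A;V,Y|Z,T)+\eta']+o(n).
\end{equation}
Since $H(Y,Z|V)-H(Z|T)=H(Y|V,Z)-I(V;Z|T)$, subtracting (\ref{a4}) from (\ref{a2}) gives
\begin{align}
\frac1NH(Y^N|Z^N,\mathsf{C})\geq{}&\beta_1+\beta_2-I(V;Z|T)-I(A;V,Y|Z,T)+H(Y|V,Z)\nonumber\\
&-\eta'-\frac{r_1+r_2+\hat R}{B}-o(1).\label{a5}
\end{align}

The actual and ideal systems can be coupled, with the same $\mathsf{C}$ and $M$, so that they agree unless a transmitter makes a decoding error in the ideal system. This event has vanishing probability. By Fano's inequality the entropies in (\ref{a1}) and (\ref{a5}) differ by $o(n)$ between the two systems, so both bounds hold for the actual encoders.

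Finally put $\theta=(r_1+r_2+\hat R+1)/B$, with $B$ so large that $\theta<1$. For large $n$, Markov's inequality shows that the code-books with $H(M|Y^N)>\sqrt\theta N$ have probability at most $\sqrt\theta$. They contribute at most $\sqrt\theta\log|\mathcal{Y}|$ to the left side of (\ref{a5}). Hence some code-book has $H(M|Y^N)\leq\sqrt\theta N$ and satisfies (\ref{a5}) with a further loss of at most $\sqrt\theta\log|\mathcal{Y}|$. Apply Lemma \ref{L1} to it, and let $n\to\infty$, $B\to\infty$ and $\eta\to0$ in this order. Since $\Csem$ is closed, (\ref{i4}) gives $(R_1,R_2)\in\Csem$. This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}\label{appB}

Let $\mathcal{R}$ be the region (\ref{c1})--(\ref{bal}). By Theorem \ref{T1}, it suffices to prove $\Cs\subseteq\mathcal{R}\subseteq\Cin$. Replacing $U$ by $(Q,U)$ changes none of the quantities defining $\mathcal{R}$, so we take $Q$ to be a function of $U$. In this appendix
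\[
C=I(X;Y),\qquad\phi_j=I(X_j;Y|X_{\jb},U),\qquad\text{so that}\quad I(X_j,U;Y)=C-\phi_{\jb}.
\]
By (\ref{taps}), $Z'$ depends on the inputs and the auxiliary variables only through $(Y,S)$. Thus $(Y,Z)$ may be replaced by $(Y,S)$ on both sides of (\ref{bal}). For the same reason, whenever $Q'\to X\to(Y,Z)$,
\begin{equation}\label{b0}
H(Y|Z,Q')=I(X;Y,S|Q')-I(X;Z|Q')+H(Y|X,Z).
\end{equation}

\emph{Cardinality bounds:} For each value of $Q$, apply Carath\'eodory's theorem to the conditional law of $U$. We preserve $d+2$ averages: the law of $X$, the quantities $\phi_1$ and $\phi_2$, and $H(Y,Z|U)+I(X_1;X_2|U,Y,Z)$. This leaves at most $d+3$ values of $U$ for each value of $Q$. Next apply the theorem to the law of $Q$. We preserve $d+3$ averages: the law of $X$, the quantities $\phi_1$, $\phi_2$ and $H(Y|Z,Q)$, and the difference between the two sides of (\ref{bal}). This leaves at most $d+4$ values of $Q$. The stated bounds follow, and the distributions within those bounds that satisfy (\ref{bal}) form a compact set.

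\emph{Converse:} Take a code satisfying (\ref{weak}) with error probability at most $\epsilon$. Fano's inequality gives $H(W_1,W_2|Y^N)\leq N\delta$, where $\delta\to0$ as $\epsilon\to0$. Put $\Omega_j=(W_j,\Theta_j)$ and $U_i=(G^{i-1},Y^{i-1})$. By (\ref{bro}),
\[
P(\omega_1,\omega_2,g^{i-1},y^{i-1})=\prod_{j=1}^2\Big[P(\omega_j)\prod_{m<i}f_j(x_{j,m},y_m)\mathbf{1}\{g_j(x_{j,m},y_m)=g^{(m)}\}\Big],
\]
where $g^{(m)}$ is the $m$th entry of $g^{i-1}$ and $x_{j,m}$ is determined by $(\omega_j,y^{m-1})$. Hence $\Omega_1$ and $\Omega_2$ are independent given $U_i$, and so are $X_{1,i}$ and $X_{2,i}$. Moreover, $U_i$ is a function of $(\Omega_j,Y^{i-1})$ for either $j$. It follows that
\[
H(Y_i|\Omega_j,Y^{i-1})=H(Y_i|\Omega_j,U_i)=H(Y_i|X_{j,i},U_i).
\]
This identity and Fano's inequality give
\begin{align}
N(R_j-\epsilon-\delta)&\leq I(\Omega_j;Y^N|\Omega_{\jb})=\sum_iI(X_{j,i};Y_i|X_{\jb,i},U_i),\label{b1}\\
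N(R_j-\epsilon-\delta)&\leq I(\Omega_j;Y^N)\leq\sum_iI(X_{j,i},U_i;Y_i),\label{b2}\\
N(R_1+R_2-2\epsilon-\delta)&\leq I(\Omega_1,\Omega_2;Y^N)\leq\sum_iI(X_{1,i},X_{2,i};Y_i).\label{b3}
\end{align}

Write $S_{(i)}$ for the pair of taps at time $i$, and $S^{i-1}$ for the earlier pairs. In case (a) put $Q_i=(S^{i-1},Y^{i-1})$, and in case (b) put $Q_i=U_i$. In either case $Q_i$ is a function of $U_i$, and it is also a function of $(Y^{i-1},Z^{i-1})$. Since $H(W_1,W_2|Z^N)\leq H(Y^N|Z^N)+N\delta$,
\begin{equation}\label{b4}
N(R_1+R_2-\epsilon-\delta)\leq H(Y^N|Z^N)\leq\sum_iH(Y_i|Z_i,Q_i).
\end{equation}

We claim that
\begin{equation}\label{b5}
\sum_iI(U_i;Y_i,S_{(i)}|Q_i)\leq\sum_iI(X_{1,i};X_{2,i}|U_i,Y_i,S_{(i)}).
\end{equation}
In case (b) the left side is zero. In case (a),
\begin{align*}
H(U_{i+1}|Q_{i+1})&=H(U_i,G_i|Q_i,Y_i,S_{(i)})\\
&=H(U_i|Q_i)-I(U_i;Y_i,S_{(i)}|Q_i)+H(G_i|U_i,Y_i,S_{(i)}).
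\end{align*}
Given $Y_i$, the symbol $G_i$ is a function of either input. So the last term is at most $I(X_{1,i};X_{2,i}|U_i,Y_i,S_{(i)})$. Summing over $i$ proves (\ref{b5}), because $H(U_1|Q_1)=0$ and $H(U_{N+1}|Q_{N+1})\geq0$.

Let $\iota$ be an independent uniform time index. Put $Q=(\iota,Q_\iota)$ and $U=(\iota,U_\iota)$, and let $X_1,X_2,Y,Z$ be the symbols at time $\iota$. Their law has the required form and satisfies (\ref{bal}) by (\ref{b5}). By (\ref{b1})--(\ref{b4}) and $H(Y|\iota)\leq H(Y)$, the inequalities (\ref{c1}) and (\ref{c2}) hold up to $2\epsilon+\delta$. Reduce the alphabets, let $\epsilon\to0$ and take a convergent subsequence of distributions. This proves $\Cs\subseteq\mathcal{R}$.

\emph{Achievability in case (a):} Fix a pair in $\mathcal{R}$ and its distribution, and put $J=I(X;Y,S|Q)$. By (\ref{bal}) and (\ref{id}),
\begin{align}
J&=I(U;Y,S|Q)+I(X;Y,S|U)\nonumber\\
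&\leq I(X_1;Y,S|X_2,U)+I(X_2;Y,S|X_1,U)=\phi_1+\phi_2.\label{b6}
\end{align}
The last equality holds because, by (a), $S$ is a function of $(X_j,Y)$ for either $j$. In view of (\ref{b0}), we would like to use $A=S$ and $\rho_1+\rho_2=J$. However, $J$ may exceed $C$, which would violate (\ref{i2}). We first modify the auxiliary variables to remove this obstacle.

Let $E_j$ equal $S_j$ with probability $\lambda_j$ and be erased otherwise. The two erasure events are independent of each other and of all other variables. Put $E=(E_1,E_2)$, $Q'=(Q,E)$ and $U'=(U,E)$. The inputs remain independent given $U'$. Since $S$ is part of $Z$,
\begin{equation}\label{b7}
H(Y|Z,Q')=H(Y|Z,Q).
\end{equation}
Let $\phi_j'$ and $J'$ be defined with $(Q',U')$ in place of $(Q,U)$. Given $X_{\jb}$, the variable $E_{\jb}$ is independent of $(U,X_j,E_j,Y)$. Also $S_j$ is a function of $(X_{\jb},Y)$. Therefore
\[
\phi_j'=\phi_j-I(E_j;Y|X_{\jb},U)=\phi_j-\lambda_jH(S_j|U).
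\]
Since $E$ depends on the other variables only through $S$, and $H(E|Q)\geq H(E|U)$,
\[
J'=J-I(E;S|Q)\leq J-I(E;S|U)=J-\lambda_1H(S_1|U)-\lambda_2H(S_2|U).
\]
By (\ref{b6}), $J'\leq\phi_1'+\phi_2'$ for all $\lambda_1,\lambda_2$.

Choose each $\lambda_j\in[0,1]$ as large as possible subject to $\phi_j'\geq R_j$. Then $J'\leq C$. Indeed, if $\lambda_1=\lambda_2=1$, then $J'=I(X;Y|Q,S)\leq C$. If $\lambda_j<1$ for some $j$, then $\phi_j'=R_j$, and (\ref{c1}) gives
\[
J'\leq R_j+\phi_{\jb}\leq I(X_j,U;Y)+\phi_{\jb}=C.
\]

In Theorem \ref{T1}, choose $(T_0,T_1,T_2,U,V_1,V_2,A)$ to be $(Q',\emptyset,\emptyset,U',X_1,X_2,S)$. Both bounds in (\ref{i1}) then equal $\phi_j'$. Choose $\rho_1+\rho_2=J'$, with $0\leq\rho_j\leq R_j$ if $J'\leq R_1+R_2$, and with $R_j\leq\rho_j\leq\phi_j'$ otherwise. Then (\ref{i1}) holds, and the left side of (\ref{i2}) is $\max\{R_1+R_2,J'\}\leq C$. Inequality (\ref{i3}) holds with equality. As $A$ is a function of $Z$, the right side of (\ref{i4}) equals $H(Y|Z,Q)$ by (\ref{b0}) and (\ref{b7}). So the pair lies in $\Cin$.

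\emph{Achievability in case (b):} Again fix a pair in $\mathcal{R}$ and its distribution, and write $G=\gamma(S,Y)$. For inputs with taps $s$, we may replace the indicator in (\ref{bro}) by
\[
\mathbf{1}\{g_1(x_1,y)=\gamma(s,y)\}\,\mathbf{1}\{g_2(x_2,y)=\gamma(s,y)\}
\]
without changing the transition probability. Hence, for fixed $(u,s,y)$, the probability $P(x_1,x_2,s,y|u)$ is a function of $x_1$ times a function of $x_2$. Therefore
\begin{equation}\label{b8}
I(X_1;X_2|U,Y,S)=0 .
\end{equation}
Now (\ref{bal}) forces $I(U;Y,Z|Q)=0$, and so $H(Y|Z,Q)=H(Y|Z,U)$.

In Theorem \ref{T1}, choose $(T_0,T_1,T_2,U,V_1,V_2,A)$ to be $(U,S_1,S_2,\emptyset,X_1,X_2,\emptyset)$, and let $\rho_j=\psi_j=I(X_j;Y|X_{\jb},U,S)$. Then (\ref{i1}) holds. The inputs are independent given $(U,S)$, so (\ref{id}) and (\ref{b8}) give
\[
\rho_1+\rho_2=I(X;Y|U,S).
\]
This is (\ref{i3}) with equality. Inequality (\ref{i2}) follows from $R_1+R_2\leq C$, $\rho_1+\rho_2\leq C$ and
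\[
R_j+\rho_{\jb}\leq I(X_j,U;Y)+\phi_{\jb}=C\qquad(j=1,2).
\]
By (\ref{b0}) with $Q'=(U,S)$, the right side of (\ref{i4}) is $H(Y|Z,U)=H(Y|Z,Q)$. So the pair lies in $\Cin$. This proves Theorem \ref{T2}.

\end{document}
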